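# A Nearly Linear Lower Bound for Testing Decision Trees at Subconstant Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that for every \(\delta>0\), testing whether a Boolean function has a decision tree with \(s\) leaves requires \(s^{1-\delta}\) queries, at a distance \(\varepsilon=s^{-o(1)}\). Hence the known \(\tilde O(s/\varepsilon)\)-query test has the best possible exponent of \(s\) among tests that are polynomial in \(1/\varepsilon\). At distance \(\varepsilon=(\log s)^{-4}\) we show that \(s^{\Omega(1)}\) queries are required. The bounds hold under the uniform distribution, for adaptive tests with two-sided error, and already for functions of \(\mathrm{polylog}(s)\) variables. The previous lower bound was \(\Omega(\log s+1/\varepsilon)\).

**Keywords**

Property testing, decision trees, query complexity, lower bounds, Boolean functions.

## 1 Introduction

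Property testing originates in the work of Rubinfeld and Sudan [RS96] and of Goldreich, Goldwasser and Ron [GGR98]. A test queries a function at a few points, and must decide whether the function has a given property or is \(\varepsilon\)-far from all functions that have it. A class of functions can always be tested by learning a member of the class and comparing it with the input. A basic question is when testing is much cheaper than this.

For functions that depend on at most \(m\) variables (juntas), testing is exponentially cheaper. Chockler and Gutfreund [CG04] used random functions to show that \(\Omega(m)\) queries are necessary. The complexity at a small constant distance is now known to be \(\Theta(m\log m)\) [Bla09, Sag18], whereas learning takes \(\Omega(2^m)\) queries.

In this paper we consider the adaptive counterpart of a junta, namely a decision tree with at most \(s\) leaves. Diakonikolas et al. [DLM+07] gave a test for this property with \(\tilde O(s^4/\varepsilon^2)\) queries. This was improved to \(\tilde O(s/\varepsilon^2)\) by Chakraborty et al. [CGM11] and to \(\tilde O(s/\varepsilon)\) by Bshouty [Bsh20]. Tests with one-sided error need \(\Omega(s)\) queries [BBM12]. For two-sided error, the published lower bounds have the order of the bound of [CG04] at \(m=\log s\). To our knowledge, the best is \(\Omega(\log s)\) [BBM12], improving on \(\tilde\Omega(\log s)\) [DLM+07], together with the general \(\Omega(1/\varepsilon)\) bound [BG22]. This left room for a test with \(\mathrm{poly}(\log s,1/\varepsilon)\) queries. Such tests do exist if only functions that are far from trees of quasi-polynomial size have to be rejected [BLT22, BH22].

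We show that testing decision trees is almost as hard as learning them. For every \(\delta>0\) there is an \(\eta>0\) such that \(s^{1-\delta}\) queries are needed at distance \(\varepsilon=2^{-(\log s)^{1-\eta}}\). In particular, no test for functions of \(n\) variables has query complexity \(s^{1-\Omega(1)}\cdot\mathrm{poly}(n,1/\varepsilon)\). We also prove an \(s^{\Omega(1)}\) lower bound at distance \((\log s)^{-4}\). Our results do not cover constant \(\varepsilon\).

As in [CG04], we give two distributions of random functions on which a test sees the same answers. The new ingredient is the *order* in which a tree reads its variables. Reordering variables that must be read anyway does not enlarge the tree, yet choosing the next one among \(M\) conveys \(\log M\) bits. We construct functions for which a smallest tree must use this freedom to spell out the messages of a dealer in a secret sharing scheme. The size of the smallest tree then reveals the secret, while a query reveals at most one share.

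The scheme combines Shamir's secret sharing [Sha79], the round-by-round propagation of an error in the sum-check protocol [LFKN92], and Schulman's tree codes [Sch96]. Its privacy is used as in the lower bounds for linear properties of [BHR05]. Messages are stored by the write-once memory technique of Rivest and Shamir [RS82]. The idea of certifying an order of events by a guessing game also appears in the study of causal inequalities [OCB12].

## 2 Preliminaries

### 2.1 Definitions and Notations

Logarithms are to base 2. Boolean functions map \(\{-1,1\}^n\) to \(\{-1,1\}\). The distance between two functions is the fraction of inputs on which they differ. A function is \(\varepsilon\)-far from a property if its distance from every function with the property is at least \(\varepsilon\).

**Definition 2.1 (Testing tree size)** The *size* of a decision tree is its number of leaves. An \((\varepsilon,q)\)-test for size \(s\) is a randomized algorithm that makes at most \(q\) adaptive queries to a function \(f\). It accepts with probability at least \(2/3\) if \(f\) has a tree of size at most \(s\), and rejects with probability at least \(2/3\) if \(f\) is \(\varepsilon\)-far from this property.

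We may assume that no tree reads a variable twice on a path. A uniform input then reaches a given leaf of depth \(k\) with probability \(2^{-k}\), so

\[
\mathrm{size}(T)=\mathbb E_x\big[2^{\mathrm{depth}_T(x)}\big].\tag{1}
\]

We use two kinds of one-player games. In both there is a set of *items*, and \(L\) of them carry hidden *challenges* \(r=(r_1,\dots,r_L)\), which are independent uniform strings of \(b\) bits. The player takes all the items, one at a time, in an adaptive order. He learns the challenge of an item when he takes it. The *value* \(\mathrm{val}(\mathcal G)\) of a game \(\mathcal G\) is the least expected cost of a strategy. Randomization does not help the player.

**Definition 2.2 (Ordering game)** For every item \(j\) and every \(r\) there is a circuit \(C_{j,r}\), with gates of fan-in at most two, whose input is the indicator vector of a set of items. Let \(S_j\) be the set of items taken up to and including \(j\). The cost is the number of items \(j\) for which \(C_{j,r}\) rejects \(S_j\).

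**Definition 2.3 (Flag game)** There are \(M\ge3\) items. Put \(\ell=\lceil\log 4M\rceil\). Each item \(j\) also has a hidden *alarm* \(\alpha_j\in\{0,1\}\), which equals 1 with probability \(2^{-\ell}\), independently of everything else. On taking \(j\), the player first gives it a *flag* \(\chi_j\in\{0,1\}\), and then learns its alarm and its challenge, if it has one. For every pair \((\alpha,r)\) there is a list of at most \(2M\) constraints, each on at most three flags. The cost is the number of violated constraints in this list.

## 3 The lower bound

We first construct the secret sharing scheme. We then turn it into an ordering game, a flag game, and finally a Boolean function.

### 3.1 Sharing a secret

Fix integers \(b\ge16\), \(K\ge4\) and \(N\ge1\). Let \(F\) be the field with \(B=2^b\) elements, and put

\[
D=\Big\lfloor \frac{B}{16b^2}\Big\rfloor-3,\qquad \rho=\frac{D+3}{B}\le\frac1{16b^2},\qquad \gamma=(1-2^{3-K})^{N+1}.
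\]

Note that \(D+1\ge B/(32b^2)\). We start with the standard construction of a linear tree code.

**Lemma 3.1** There are \(G_1,\dots,G_{K+1}\in F^4\) with the following property. For every \(k\le K+1\) and all \(u_0,\dots,u_{k-1}\in F\) with \(u_0\ne0\), at least \(k/2\) of the vectors \(\sum_{i<j}u_iG_{j-i}\), for \(1\le j\le k\), are nonzero.

**Proof:** Choose the \(G_j\) uniformly at random. For fixed \(k\) and \(u\), the \(k\) vectors are independent and uniform, because \(u_0\neq0\). More than half of them vanish with probability at most \(2^kB^{-2k}\). The sum over all \(u\) and \(k\) is at most \(\sum_{k\ge1}(2/B)^k<1\). \(\square\)

The scheme fills in *rows* \(0,\dots,N\), which overlap in time. Row \(i\) has an entry \(v_{i,t}\in F\) for every \(t\) in

\[
I_i=\{t_i,\dots,t_i+K-1\},\qquad\text{where } t_i=i+\lfloor i/b\rfloor .
\]

We set \(v_{i,t}=0\) for \(t\notin I_i\). Row 0 holds a secret \(e\in\{0,1\}\): its entry \(v_{0,0}\) is \(e\), and its other entries are 0.

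There are \(L=t_N+K-1\) rounds. In round \(t\), a *dealer* who knows \(r_1,\dots,r_{t-1}\in F\) chooses a polynomial \(P_{i,t}\in F[X]\) of degree at most \(D+3\) for every row \(i\ge1\) with \(t\in I_i\). These polynomials form the *message* of round \(t\), which has at most \(KBb\) bits. They must satisfy

\[
\big(\text{coefficients of } X^D,\dots,X^{D+3}\text{ in }P_{i,t}\big)=\sum_{t'\in I_{i-1},\ t'<t}v_{i-1,t'}\,G_{t-t'}.\tag{2}
\]

Then the challenge \(r_t\in F\) is revealed, and \(v_{i,t}=P_{i,t}(r_t)\).

An *\(e\)-dealer* is a deterministic strategy that obeys (2) with secret \(e\). Its *share* at \(r\in F^L\) is the resulting row \(N\). The rules are linear, so the sum of an \(e\)-dealer and an \(e'\)-dealer is an \((e\oplus e')\)-dealer, and their shares add.

**Lemma 3.2** If \(Q\subseteq F^L\) and \(|Q|<(D+1)^N\), then the shares at the points of \(Q\) have the same joint distribution for a uniformly random 0-dealer and for a uniformly random 1-dealer.

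**Proof:** It is enough to find one 1-dealer whose shares vanish on \(Q\). Adding it is then a bijection from 0-dealers to 1-dealers that preserves these shares.

For each prefix \((r_1,\dots,r_{t-1})\), call *heavy* the \(D\) values of \(r_t\) that lead to the most points of \(Q\), breaking ties arbitrarily. Call the other values *light*. The dealer chooses the \(D\) low coefficients of every \(P_{i,t}\) so that it vanishes at the heavy values. In particular, \(P_{i,t}=0\) whenever the right side of (2) is zero.

For this dealer, if \(i\ge1\) and \(v_{i,t}\ne0\), then \(r_t\) is light and row \(i-1\) has a nonzero entry at an earlier time. A nonzero share therefore requires \(N\) light challenges. Each light challenge reduces the number of points of \(Q\) extending the prefix by a factor of at least \(D+1\). So no point of \(Q\) has \(N\) light challenges. \(\square\)

Thus few shares say nothing about the secret. The next lemma shows that the secret nevertheless affects many shares.

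**Lemma 3.3** The share of every 1-dealer is nonzero on at least a \(\gamma\) fraction of \(F^L\).

**Proof:** Choose \(r\) uniformly. The *front* at time \(t\) is the largest index of a row with a nonzero entry at some time \(t'\le t\). A *record* is time 0 or a time at which the front increases. For a record \(\theta\) with front \(i\), put

\[
y=\theta-i(1+1/b),\qquad \psi=\max\{0,\,1-2^{\,y-K+1}\}.
\]

Condition on the challenges up to such a record, with \(i<N\). Then \(v_{i,\theta}\) is the first nonzero entry of row \(i\). Row \(i+1\) ends \(k^*=t_{i+1}+K-1-\theta\) rounds later, and \(1\le k^*\le K+1\). Let \(J\) be the largest \(k\le k^*\) such that the front at time \(\theta+k\) is still \(i\). If \(J=k^*\) we say that the process *stalls*. Otherwise the next record is \(\theta+J+1\).

Suppose first that \(\theta>t_i\), and let \(k\le k^*\). The rounds \(\theta+1,\dots,\theta+k\) all lie in \(I_{i+1}\). By Lemma 3.1, in at least \(k/2\) of them the right side of (2) for row \(i+1\) is nonzero. In such a round \(P_{i+1,t}\) is a nonzero polynomial chosen before \(r_t\), so it vanishes at \(r_t\) with conditional probability at most \(\rho\). If \(J\ge k\), this happens in each of the first \(\lceil k/2\rceil\) such rounds. Hence \(\Pr[J\ge k]\le\rho^{k/2}\), and

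\[
\mathbb E[2^J]\le1+\sum_{k\ge1}2^{k-1}\rho^{k/2}\le1+2\sqrt\rho\le1+\frac1{2b}\le2^{1/b}.
\]

If \(\theta=t_i\), then round \(\theta+1\) may precede \(I_{i+1}\). The same argument gives \(\Pr[J\ge k]\le\rho^{(k-2)/2}\), so \(\mathbb E[2^J]\le4\cdot2^{1/b}\). In this case \(y\le0\).

Let \(\psi'\) be the value of \(\psi\) at the next record, or 0 if the process stalls. At the next record, the new value of \(y\) is at most \(y+J-1/b\). If the process stalls, then \(y+J-1/b>K-1\). In both cases

\[
\psi'\ge1-2^{\,y+J-1/b-K+1}.
\]

Since also \(\psi'\ge0\), we get \(\mathbb E[\psi']\ge\psi\) when \(\theta>t_i\), and \(\mathbb E[\psi']\ge1-2^{3-K}\) when \(\theta=t_i\). So always \(\mathbb E[\psi']\ge(1-2^{3-K})\psi\).

Initially \(\psi=1-2^{1-K}\). After at most \(N\) such steps, the process has stalled or the front has reached \(N\). The final value of \(\psi\) therefore has expectation at least \(\gamma\). It is at most 1, and it is positive only if row \(N\) is nonzero. \(\square\)

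### 3.2 From dealers to games

Put \(\lambda=\lfloor\frac12\log N\rfloor\).

**Lemma 3.4** Fix \(b\) and an integer \(c\ge1\). Let \(N\) be sufficiently large, and suppose that \(KBb\le c\lambda\). For every dealer \(\mathcal D\) there is an ordering game with the following properties.

1. It has \(O(cN)\) items, and every circuit has \(O(cN)\) gates. The implied constants are absolute, and the items do not depend on \(\mathcal D\).
2. The circuit \(C_{j,r}\) depends on \(\mathcal D\) only through its share at \(r\).
3. The value is 0 if \(\mathcal D\) is a 0-dealer, and at least \(\gamma\) if \(\mathcal D\) is a 1-dealer.

**Proof:** There are \(L+1\) items called *markers*. For \(t\le L\), marker \(t\) carries the challenge \(r_t\). The other items form \(K+2\) *registers*, each made of \(c\) *pools*. Put \(w=\lceil L/(K+2)\rceil\). A pool contains \(\lceil4w/2^\lambda\rceil+1\) items with each label in \(\{0,1\}^\lambda\).

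The *content* of a pool is the XOR of the labels of its items that have been taken. A register thus holds \(c\lambda\) bits, which is enough for one message. Round \(t\) is assigned register \(t \bmod (K+2)\).

The circuits of non-markers always accept. The circuit of marker \(t\) checks the following.

- The markers taken are exactly \(1,\dots,t\).
- The number of items taken from each pool is twice the number of rounds \(t'\le\min\{t,L\}\) assigned to its register.
- If \(t\le L\), the message in the register of round \(t\) satisfies (2). The right side of (2) is computed from \(r_1,\dots,r_{t-1}\) and the messages in the registers of the previous \(K+1\) rounds, with secret 0.
- If \(t=L+1\), row \(N\), as computed from \(r\) and the registers, equals the share of \(\mathcal D\) at \(r\).

Property 2 is immediate. Since \(K=O(\log N)\), the number of items is at most \(L+1+c(K+2)(4w+2^{\lambda+1})=O(cN)\). Counting the items taken from each pool, and computing the parity of the count for each label, takes a linear number of gates. The rest of the computation takes \(\sqrt N\,\mathrm{polylog}(N)\) gates. This proves property 1.

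We claim that the player can set the content of a pool to any desired value by taking two items, and can do so \(w\) times. Before each such write, fewer than \(2w\) items of the pool have been taken. So more than half of the labels still have at least two items left. Hence for every desired change \(\Delta\) there are two such labels, possibly equal, whose XOR is \(\Delta\).

If \(\mathcal D\) is a 0-dealer, the player writes its message for round \(t\) and then takes marker \(t\), for \(t=1,\dots,L\). He then takes marker \(L+1\) and all remaining items. The cost is 0.

Now let \(\mathcal D\) be a 1-dealer, and fix a deterministic strategy. Define a 0-dealer \(\mathcal D'\) as follows. As long as the markers are taken in order and their circuits accept, \(\mathcal D'\) sends in round \(t\) the content of the assigned register at the time marker \(t\) is taken. This depends only on \(r_1,\dots,r_{t-1}\). It obeys (2), because the counting checks guarantee that the registers of the previous \(K+1\) rounds have not changed since those rounds. From the first failure on, \(\mathcal D'\) sends fixed messages that obey (2).

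If the cost on \(r\) is 0, then \(\mathcal D\) and \(\mathcal D'\) have the same share at \(r\). By Lemma 3.3 applied to \(\mathcal D+\mathcal D'\), this has probability at most \(1-\gamma\). \(\square\)

The cost of an ordering game refers to the order of play, which a function cannot see. We remove this dependence by a surprise inspection: when an alarm rings, the player must exhibit the items he has not yet taken.

**Lemma 3.5** Let \(\mathcal O\) be an ordering game with \(M_0\ge3\) items and circuits of at most \(g\) gates. There is a flag game \(\mathcal G\) with \(M=M_0+g\) items and the same challenges such that

\[
\mathrm{val}(\mathcal G)=\pi\Big(\tbinom{M_0+1}{2}+\mathrm{val}(\mathcal O)\Big),
\]

where \(\pi\ge1/(16M)\) depends only on \(M_0\) and \(g\). The list at \((\alpha,r)\) depends on \(\mathcal O\) only through the circuits \(C_{j,r}\).

**Proof:** Call the original items *main* items, and add \(g\) *auxiliary* items, whose alarms are ignored. The constraints are as follows.

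- If no main alarm is 1, there is a constraint \(\chi_i=0\) for every main item \(i\).
- If \(j\) is the only main item with \(\alpha_j=1\), there is a constraint \(\chi_i=1\) for every main item \(i\). In addition, one constraint per gate states that the auxiliary flags are the values of the gates of \(C_{j,r}\) on the set of main items with flag 0. A last constraint states that the output gate accepts.
- Otherwise there are no constraints.

Let \(p=2^{-\ell}\), so that \(1/(8M)<p\le1/(4M)\). Let \(\pi=p(1-p)^{M_0-1}\ge1/(16M)\). This is the probability that a given main alarm is the only one that rings. Note that \(\sum_j|S_j|=\binom{M_0+1}2\) for every order.

For the upper bound, the player follows an optimal strategy for \(\mathcal O\) and gives flag 0 until some alarm \(j\) rings. He gives flag 1 to all later main items. At that point he knows \(r\), and he flags the auxiliary items by evaluating \(C_{j,r}\). If \(j\) is the only main alarm, he pays

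\[
H_j=|S_j|+\mathbf 1[C_{j,r}\text{ rejects }S_j].
\]

In all other cases he pays nothing.

For the lower bound, fix a deterministic strategy and the auxiliary alarms. The behavior of the strategy when no main alarm rings defines a strategy for \(\mathcal O\). Fix \(r\). Let \(S_j\) and \(H_j\) refer to this run, and let \(k\) be the number of main items that get flag 1 in it. If instead only alarm \(j\) rings, then the items of \(S_j\) get the same flags, since the two runs agree until \(j\) has been flagged.

Suppose \(k=0\). Under alarm \(j\), the set of main items with flag 0 either equals \(S_j\) or strictly contains it. In both cases the cost is at least \(H_j\).

Suppose \(k\ge1\). Under alarm \(j\) the cost is at least \(|S_j|-k\ge H_j-2k\), and with no alarm it is \(k\). Since \((1-p)^{M_0}\ge2M_0\pi\), the expected cost is again at least \(\pi\sum_jH_j\). Averaging over \(r\) completes the proof. \(\square\)

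### 3.3 From games to functions

A flag is implemented by the *gadget*

\[
\Gamma(p_0,p_1,q_0,q_1)=\tfrac12\,(p_0q_0+p_0q_1+p_1q_0-p_1q_1).
\]

This is the CHSH expression [CHSH69]. Up to signs and names of variables, it is also the four-variable function of [Amb06]. Call \(\{p_0,p_1\}\) *class 0* and \(\{q_0,q_1\}\) *class 1*.

If \(p_0=p_1\) then \(\Gamma=p_0q_0\), and otherwise \(\Gamma=p_0q_1\). The same holds with the classes exchanged. So for \(\chi\in\{0,1\}\) we have *procedure \(\chi\)*, which reads both variables of class \(1-\chi\) and then the relevant variable of class \(\chi\). We call the variable that it leaves unread *spare*. The following facts are immediate from this description.

- (G1) At least three reads are needed to determine \(\Gamma\).
- (G2) \(\Gamma\) is unbiased as long as all reads are from one class.
- (G3) If the first two reads are from different classes, then with probability \(1/2\) the third read does not determine \(\Gamma\).

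**Lemma 3.6** For all \(M,L,b\) and every integer \(\mu\ge1\), there are numbers

\[
d=bL+O(M),\qquad \kappa=\Theta(1/M),\qquad \nu=O(M\log M+bL+\log\mu),\qquad n=\nu^{O(1)},
\]

and an absolute constant \(c_0\ge1\), for which the following holds. Let \(\mathcal G\) be a flag game with parameters \(M,L,b\), and put \(\sigma=c_0+\kappa\,\mathrm{val}(\mathcal G)\). Then \(\sigma\le3/2\), and there is a function \(f_{\mathcal G}\) of \(n\) variables such that:

1. \(f_{\mathcal G}\) has a tree of size at most \(\mu2^d\sigma\).
2. Every tree within distance \(\varepsilon\) of \(f_{\mathcal G}\) has size at least \(\mu2^d\big(\sigma-16\nu(2\varepsilon+e^{-M/2})\big)\).
3. Every input determines a pair \((\alpha,r)\), independently of \(\mathcal G\). The value of \(f_{\mathcal G}\) at this input depends on \(\mathcal G\) only through the list at \((\alpha,r)\).

**Proof:** We construct the function and then bound the size from above and from below.

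*Turning constraints into leaves.* Give each item \(j\) a gadget, and denote its value by \(z_j\). Pad every list to exactly \(2^\ell\) constraints, each on three distinct items. We represent a constraint by the function \(\varphi:\{0,1\}^3\to\{0,1\}\) that indicates violation.

Let \(A\) be the \(8\times8\) matrix with entries

\[
A(\chi,\beta)=(3/2)^{|\{k:\ \chi_k=\beta_k\}|}-1,\qquad \chi,\beta\in\{0,1\}^3.
\]

Its eigenvalues are \(61/8\), on the all-ones vector, and \(25/8\), \(5/8\), \(1/8\). So there are absolute positive integers \(c_1,c_2\) such that, for every \(\varphi\), the vector \(\omega_\varphi=c_1\mathbf 1+c_2A^{-1}\varphi\) has integer entries in \([0,2c_1]\). Fix a power of two \(E\ge32c_1\).

An *index* is a string of \(\ell+6+\log E\) bits. It names a position in a list, strings \(\beta,o\in\{0,1\}^3\), and a number \(\theta\in\{1,\dots,E\}\). Given \((\alpha,r)\), let \(\varphi\) be the constraint at that position, on items \(j_1,j_2,j_3\). The index defines a set of *charged* variables. If \(\theta>\omega_\varphi(\beta)\), this set is empty. Otherwise it consists of variable number \(o_k\) of class \(\beta_k\) in gadget \(j_k\), for \(k=1,2,3\).

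Suppose that every gadget \(j\) is read by procedure \(\chi_j\), and let \(u\le3\) be the number of charged variables that are spare. Fix everything except the index. When the charged set is nonempty, the average of \(2^u-1\) over \(o\) is \(A((\chi_{j_1},\chi_{j_2},\chi_{j_3}),\beta)\). Since \(A\omega_\varphi=\frac{61}8c_1\mathbf 1+c_2\varphi\), a uniform index gives

\[
\mathbb E[2^u]=c_0+\kappa\cdot(\text{number of violated constraints}),\tag{3}
\]

where \(c_0=1+61c_1/(64E)\) and \(\kappa=c_2/(8E2^\ell)\). The charged set is nonempty with probability at most \(1/16\). So the quantity in (3) is at most \(3/2\), and hence \(\sigma\le3/2\).

*The function.* The input is a pair \((x,y)\). Put \(m=\lfloor\log\mu\rfloor\). Besides the gadgets, \(x\) contains the following *plain* variables.

- Two *payloads* for every item \(j\), of which \(z_j\) selects one. A payload has \(\ell\) alarm variables and, if \(j\) carries a challenge, \(b\) challenge variables. The selected challenge variables give the challenge of \(j\). Let \(a_j\) be the number of leading ones among the selected alarm variables, and let \(\alpha_j=1\) exactly when \(a_j=\ell\).
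- Two indices, of which \(\prod_jz_j\) selects one.
- \(4M\) padding variables.
- \(m+1\) ballast variables.

Let \(U=\sum_j\min\{a_j+1,\ell\}\). We say that \(x\) *overflows* if \(U>4M\). This has probability at most that of seeing fewer than \(M\) heads in \(4M\) fair tosses, which is at most \(e^{-M/2}\).

The following plain variables are called *needed* at \(x\):

- the selected challenge variables and the selected index;
- the first \(\min\{a_j+1,\ell\}\) selected alarm variables of each item \(j\);
- the first \(\max\{0,4M-U\}\) padding variables;
- the first \(m\) ballast variables, and also the last one if the first \(m\) encode a number smaller than \(\mu-2^m\).

Let \(m(x)\) be the number of needed ballast variables. Then \(\mathbb E[2^{m(x)}]=\mu\) and \(2^{m(x)}\le2\mu\). Put \(d=7M+bL+\ell+\log E+13\). If \(x\) does not overflow, then

\[
3M+(\text{number of needed variables})+7=d+m(x).\tag{4}
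\]

We force a tree to determine all of this data by hashing it. For \(x\) that does not overflow, form four words over the integers:

1. \((z_j)_j\);
2. \((a_j)_j\);
3. the needed challenge, index and padding variables and the first \(m\) ballast variables, in a fixed order;
4. the last ballast variable if it is needed, and 0 otherwise.

Let \(h(x)\) be the list of the checksums \((\sum_iw_i,\sum_iiw_i)\) of these four words \(w\).

Consider a change of \(x\) that either flips one \(z_j\) by altering its gadget, or flips one needed variable, and that does not cause overflow. In the first word that it affects, it alters exactly one symbol. The checksum identifies the position and the new value of that symbol. Different needed alarm variables of item \(j\) give different new values of \(a_j\). Hence:

(∗) Such changes at different gadgets or needed variables give values of \(h\) that differ from one another and from \(h(x)\).

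The string \(y\) has a *block* of seven variables for every possible value of \(h\). If \(x\) overflows, let \(f_{\mathcal G}(x,y)=1\). Otherwise let \(f_{\mathcal G}(x,y)\) be the product of the variables of block \(h(x)\) and the variables charged by the selected index. Part 3 is clear.

A *move* is the identity, the negation of one plain variable, or the negation of a nonempty subset of one gadget. Let \(\nu\) be the number of moves. Then \(\nu\) and \(n\) are as stated.

*The upper bound.* The tree follows an optimal strategy for \(\mathcal G\). To take item \(j\) with flag \(\chi_j\), it applies procedure \(\chi_j\) and reads the needed variables of the selected payload. If it ever needs more than \(4M\) alarm variables in total, it stops and outputs 1. After the last item it reads the remaining needed variables, the charged variables that are spare, and block \(h(x)\).

By (4), the depth is at most \(d+m(x)+u\). On inputs that overflow we define \(u\) by continuing the strategy. The ballast is independent of \(u\), so part 1 follows from (1) and (3).

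*Completing an approximate tree.* Let \(T\) be within distance \(\varepsilon\) of \(f_{\mathcal G}\). Call \((x,y)\) *careless* if \(x\) does not overflow and one of the following happens on this input:

- \(T\) misses a variable of block \(h(x)\);
- the reads of \(T\) determine all gadgets, but \(T\) misses a charged variable.

Flipping the first such missed variable preserves the leaf and the four words, and changes \(f_{\mathcal G}\). This pairs up the careless inputs so that \(T\) errs once in each pair. Their measure is thus at most \(2\varepsilon\).

Call \((x,y)\) *good* if no move takes it to an input that is careless or overflows. Moves preserve the uniform measure, so

\[
\Pr[\text{not good}]\le\nu(2\varepsilon+e^{-M/2}).\tag{5}
\]

For each \(y\), define a tree \(T_y\) on \(x\). It runs \(T\) with \(y\) fixed. It then determines all gadgets, and reads all needed and charged variables that are still unread. The *waste* \(W\) of \(T_y\) on \(x\) is the number of gadgets in which it reads four variables, plus the number of plain variables that it reads and that are not needed.

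Let \((x,y)\) be good. Let \(k\) be the total number of undetermined gadgets and unread needed variables when \(T\) stops. Each of them gives a move as in (∗) that does not change the leaf of \(T\). Since none of the resulting inputs is careless, \(T\) reads at least \(k+1\) entire blocks.

If \(k=0\), then \(T\) has read all charged variables, and \(T_y\) adds no reads. Otherwise \(T_y\) adds at most \(4k+3\le7k\) reads. By (G1) and (4), we conclude that for good inputs

\[
\mathrm{depth}_T(x,y)\ \ge\ \mathrm{depth}_{T_y}(x)+7\ =\ d+m(x)+W.\tag{6}
\]

*Extracting a strategy.* Fix \(y\) and the ballast variables. We claim that

\[
\mathbb E\big[\min\{2^W,8\}\big]\ge\sigma.\tag{7}
\]

Consider the reads of \(T_y\) made while some gadget is undetermined. Call such a read *irregular* if it is of one of the following kinds:

- a gadget variable whose reading is inconsistent with both procedures (we allow the first two reads of a procedure in either order);
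- a payload variable of an item whose gadget is undetermined;
- a variable of one of the two indices.

The *opening* is the part of the run before the first irregular read, or until all gadgets are determined if there is none.

The opening defines a randomized strategy for \(\mathcal G\). Item \(j\) is taken when its gadget is first touched, and \(\chi_j\) is the class that does not contain the variable read. After the opening, the remaining items are taken with flag 0. During the opening, nothing is read that depends on the alarm or challenge of an untaken item. A player can therefore simulate the opening by sampling the variables of each item conditioned on what he learns when taking it.

Define \(u\) using these flags. No index variable is read in the opening, so (3) gives \(\mathbb E[2^u]\ge\sigma\). It also gives \(\mathbb E[2^u\mid\text{opening}]\le3/2\).

If there is no irregular read, then all gadgets were determined by their procedures. Every charged variable that is spare is then a fourth read, so \(\min\{2^W,8\}\ge2^u\).

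Otherwise, conditioned on the opening, \(W\ge1\) with probability at least \(1/2\). For an irregular second read in a gadget, this is (G3). An irregular third or fourth read always leads to four reads. For a payload or index variable, (G2) shows that it lies in the unselected copy with probability \(1/2\). So the conditional expectation of \(\min\{2^W,8\}\) is at least \(3/2\), which is at least that of \(2^u\). This proves (7).

Finally, (1), (6) and (7) give

\[
\mathrm{size}(T)\ \ge\ 2^d\,\mathbb E\big[2^{m(x)}\min\{2^W,8\}\,\mathbf 1_{\text{good}}\big]\ \ge\ \mu2^d\big(\sigma-16\Pr[\text{not good}]\big).
\]

Part 2 follows from (5). \(\square\)

### 3.4 The main theorem

It remains to combine the lemmas and choose the parameters.

**Theorem 3.7** There are absolute constants \(C_0,\delta_0>0\) such that the following statements hold for functions of \(n\ge(\log s)^{C_0}\) variables.

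(a) For every \(\delta>0\) there is an \(\eta>0\) such that, for all sufficiently large \(s\) and \(\varepsilon=2^{-(\log s)^{1-\eta}}\), every \((\varepsilon,q)\)-test for size \(s\) has \(q\ge s^{1-\delta}\).

(b) For all sufficiently large \(s\) and \(\varepsilon=(\log s)^{-4}\), every \((\varepsilon,q)\)-test for size \(s\) has \(q\ge s^{\delta_0}\).

**Proof:** Fix constants \(b\) and \(c\), and suppose that \(KBb\le c\lambda\). Lemmas 3.4, 3.5 and 3.6 turn every dealer \(\mathcal D\) into a function \(f_{\mathcal D}\). The parameters of the construction do not depend on \(\mathcal D\), and \(N\le M=O(cN)\).

For large \(N\) we have \(bL\le(b+2)N\). Hence \(d\le(b+Cc-2)N\) for an absolute constant \(C\). Given \(s\), choose

\[
N=\Big\lfloor\frac{\log s}{b+Cc}\Big\rfloor,\qquad \sigma_0=c_0+\kappa\pi\tbinom{M_0+1}2,\qquad \mu=\Big\lfloor\frac{s}{2^d\sigma_0}\Big\rfloor .
\]

Here \(d\) and \(\sigma_0\) do not depend on \(\mu\). Since \(\sigma_0\le3/2\), we have \(\mu\ge2^N\). Also \(\nu=O(N\log N)\), where from now on implied constants may depend on \(b\) and \(c\). So for large \(s\) the functions have at most \((\log s)^{C_0}\) variables. Adding dummy variables changes neither their tree size nor their distance from trees of size \(s\).

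If \(\mathcal D\) is a 0-dealer, then \(f_{\mathcal D}\) has a tree of size at most \(\mu2^d\sigma_0\le s\).

If \(\mathcal D\) is a 1-dealer, then \(\sigma\ge\sigma_0+\Delta\), where \(\Delta=\kappa\pi\gamma=\Omega(\gamma/N^2)\). Suppose that

\[
\gamma=2^{-o(N)}\qquad\text{and}\qquad\varepsilon=o\Big(\frac{\gamma}{N^3\log N}\Big).\tag{8}
\]

For large \(s\) we then have \(16\nu(2\varepsilon+e^{-M/2})\le\Delta/2\) and \(\mu\Delta/2\ge\sigma_0\). Every tree within distance \(\varepsilon\) of \(f_{\mathcal D}\) thus has size at least

\[
\mu2^d(\sigma_0+\Delta/2)\ \ge\ (\mu+1)2^d\sigma_0\ >\ s.
\]

So \(f_{\mathcal D}\) is \(\varepsilon\)-far from having a tree of size at most \(s\).

For \(e\in\{0,1\}\), let \(\mathcal F_e\) be the distribution of \(f_{\mathcal D}\) for a uniformly random \(e\)-dealer. The value of \(f_{\mathcal D}\) at an input depends on \(\mathcal D\) through at most one share, whose position is determined by the input. By Lemma 3.2, any fixed list of fewer than \((D+1)^N\) queries and answers is consistent with the function with the same probability under \(\mathcal F_0\) and \(\mathcal F_1\).

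Once its coins are fixed, an adaptive algorithm is a tree whose leaves are such lists. So if it makes fewer than \((D+1)^N\) queries, it accepts with the same probability under both distributions. Therefore, whenever (8) holds, every \((\varepsilon,q)\)-test satisfies

\[
\log q\ \ge\ N\log(D+1)\ \ge\ \Big(\frac{b-2\log b-5}{b+Cc}-o(1)\Big)\log s.\tag{9}
\]

For (a), take \(c=1\), and take \(b\) so large that the fraction in (9) exceeds \(1-\delta\). Let \(K=\lfloor\lambda/(Bb)\rfloor\). Then \(2^K=\Omega(N^{1/(2Bb)})\), so

\[
\gamma\ge\exp\big(-O(N^{1-1/(2Bb)})\big).
\]

Thus (8) holds with \(\eta=1/(3Bb)\).

For (b), take \(b=16\), \(K=\lceil\log N\rceil+4\) and \(c=3Bb\). Then \(KBb\le c\lambda\) for large \(N\), and \(\gamma\ge1-(N+1)2^{3-K}\ge1/4\). So (8) holds for \(\varepsilon=(\log s)^{-4}\), and the fraction in (9) is a positive absolute constant. \(\square\)

## 4 Concluding Remarks

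Theorem 3.7 and the test of [Bsh20] show that the optimal exponent of \(s\) is exactly 1, among tests for tree size that are polynomial in \(1/\varepsilon\). Juntas on \(\log s\) variables, by comparison, can be tested with \(\tilde O(\log s)/\varepsilon\) queries. Letting the variables that are read depend on the input thus makes testing exponentially harder.

The distributions \(\mathcal F_0\) and \(\mathcal F_1\) agree exactly on every set of fewer than \((D+1)^N\) inputs. The acceptance probability of a \(q\)-query quantum algorithm is a polynomial of degree at most \(2q\) in the values of the function [BBC+01]. Hence both bounds also hold for quantum tests, with the loss of a factor of 2.

We do not know whether \(s^{\Omega(1)}\) queries are needed at constant distance. Our method loses a power of \(\log s\) in the distance, because a single violation in the ordering game is noticed only when the right alarm rings and the right constraint is charged. The method also relies on the size being an average, as in (1), so it does not apply to testing the worst-case depth of a tree.
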